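# Gated Speed Pulses for Navigation without Stopping: Safety and Population-Independent Delay under Bounded Local Congestion

Claude

*Autonomous unpublished manuscript*

**Short title:** Deconfliction with uniformly bounded delay

**Abstract.** Sinhmar, Srivastava, and Leonard showed that agents on prescribed paths can resolve conflicts by local speed modulation without communication. Their theorem covers generic episodes with finitely many conflict activations, assumes uniform symmetry breaking, and gives no bound on the clearing time. We remove these restrictions with a different controller, which emits speed pulses of fixed size and chooses only when they start and stop. Our hypotheses concern the nominal traffic alone: local congestion and conflict load are bounded, and agents enter ahead of their conflicts. Path curvature and sensing and tracking errors enter through an explicit buffer. No agent stops, and each passes every point of its path within a fixed time of its nominal schedule, regardless of the population size or the number of conflicts it meets. With exact velocity information, all agents stay separated forever with probability one, including at exact ties and under unending arrivals. With small velocity errors, the collision probability per agent and prediction horizon is exponentially small in the horizon. We prove matching lower bounds in two settings: for the schedule deviation at an $N$-agent crossing with small speed authority, and for the exponential decay of risk at a symmetric three-agent crossing.

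**One-sentence summary:** Under bounded local congestion, well-timed speed pulses resolve an unlimited succession of conflicts while keeping every agent close to its schedule.

## Introduction

Robots that share a floor, a road network, or an airspace often cannot leave their paths. Where paths cross, timing alone must keep them apart. Stopping resolves one crossing, but a stopped robot can obstruct another, and obstructions can close into a cycle. A speed change avoids stopping, but it shifts the robot's other encounters, so corrections can spread through the population.

Sinhmar, Srivastava, and Leonard [1] studied this problem for anonymous agents that observe only nearby relative positions and velocities. Their neuromorphic decision dynamics (NDD) amplify small asymmetries into a traversal order. Their Theorem 1 gives safety, finite-time clearance, and asymptotic return to nominal speed, with parameters independent of population size.

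That theorem requires a generic episode with finitely many conflict activations. It also assumes several properties of the controlled motion. The number of sensed neighbors must stay bounded, the unstable mode must receive uniformly nonvanishing excitation, and the selected equilibrium must remain uniformly attracting. Continuing conflicts must also retain a clearance or stopping reserve whenever the conflict graph changes.

This raises a question: *Can local speed control be certified from the nominal traffic alone, with a delay bound that survives ties and an unending succession of conflicts?*

We answer it with *gated pulse dynamics* (GPD). An agent fixes the size of its speed change and selects only the moment to make it. A neighbor that holds its speed then forbids only a short interval of moments. If every agent changes speed rarely, these intervals cannot fill a sufficiently long time window. A safe change is therefore available in every window. Directing each pulse toward the nominal schedule prevents delay from accumulating.

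The resulting guarantee needs no genericity, no bound on the number of conflict activations, and no assumption about how the interactions evolve. It bounds the schedule deviation of every agent for all time and restores nominal speed in finite time. Private randomness breaks symmetry. Under measurement error this leaves a positive risk, which we bound and show to be unavoidable for identical controllers that do not stop.

## Results

### Gated pulse dynamics and decentralized speed control

**Motion.** Agent $i$ enters at time $a_i$. Finitely many agents have entered by any given time, but their total number may be infinite. The nominal motion $\bar q_i:J_i\to\mathbb R^2$ is defined on an interval $J_i$ starting at $a_i$. It has constant speed $v_i\in[v_-,v_+]$, with $v_->0$, and its derivative $\bar q_i'$ is $\kappa$-Lipschitz. Straight paths have $\kappa=0$.

Fix $0<\varepsilon\le1/4$ and a response time $\tau>0$. The controller generates a progress variable $s_i$, with $s_i(a_i)=a_i$, and a reference position $y_i$:

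$$
y_i(t)=\bar q_i(s_i(t)),\qquad |\dot s_i-1|\le2\varepsilon,\qquad |\ddot s_i|\le\varepsilon/\tau. \tag{1}
$$

The platform follows any such reference with true position $q_i$ satisfying $\|q_i-y_i\|\le\eta$. We call $s_i(t)-t$ the *schedule offset*. A *collision* is a separation smaller than $d>0$.

**Sensing.** Agent $i$ senses $j$ when $\|q_j-q_i\|\le R$. In its own coordinates it obtains $\hat p_j$, within $\eta$ of $q_j-q_i$. By adding its own velocity to the measured relative velocity, it obtains $\hat v_j$, within $\nu$ of $\dot y_j$. Thus $\nu$ covers both measurement and speed-tracking error. We assume $4\nu<\varepsilon v_-$. An adversary may choose the errors using the past, but not future random draws.

**Control.** An agent *rests* at rate $\dot s_i=1$ or *pulses* at rate $1\pm\varepsilon$. A private timer ticks every $\Delta=10\tau$, and $n$ consecutive ticks form a *frame*. Timers need not be synchronized. In each frame the agent makes one decision. It seeks a tick at which its neighbors' speeds are steady and its intended rate is predicted to be safe over the horizon $H=2n\Delta$.

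In the *direct mode*, it changes rate at once. In the *cued mode*, a brief speed fluctuation at a randomly chosen tick precedes the change. Materials and Methods gives the full rule. The prediction buffer, conflict distance, and sensing radius are

$$
b=3\eta+2\varepsilon v_+\tau+5\nu H+2\kappa H^2,\qquad D=d+3b,\qquad R=D+3v_+H. \tag{2}
$$

An agent may leave at a prescribed value of $s_i$, in which case $J_i$ extends at least $2H$ beyond that value. Otherwise $J_i$ is unbounded.

### Conflict load from nominal motion

For $j\ne i$, consider the pairs of nominal times

$$
\mathcal S_{ij}(t)=\{(s,s')\in J_i\times J_j:\ |s-t|\le2H,\ |s-s'|\le4\varepsilon H\}. \tag{3}
$$

The *neighborhood* $\mathcal N_i(t)$ contains each $j$ for which $\|\bar q_i(s)-\bar q_j(s')\|\le R+2\eta$ somewhere on $\mathcal S_{ij}(t)$. The *contested set* $\mathcal C_{ij}(t)$ is the part of $\mathcal S_{ij}(t)$ on which this distance is at most $D$. Its *width* is

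$$
w_{ij}(t)=\operatorname*{osc}_{\mathcal C_{ij}(t)}(s-s')+3\varepsilon\operatorname*{osc}_{\mathcal C_{ij}(t)}s'. \tag{4}
$$

Here $\operatorname{osc}$ is the supremum minus the infimum, and an empty set has width zero.

### Uniform guarantees for decentralized safe-and-live deconfliction

**Admissible traffic and scope.** Fix the nominal motions in advance. They are *admissible* for an integer $M\ge1$ if the following hold for every $i$ and $t$.

- **(A1) Bounded congestion and load.** We have $|\mathcal N_i(t)|\le M$ and
$$
\frac{12}{\varepsilon}\sum_j w_{ij}(t)+200M\tau\le H. \tag{5}
$$
- **(A2) Entry ahead of conflicts.** Every $(s,s')\in\mathcal C_{ij}(t)$ has $s>a_i+2H$ and $s'>a_j+2H$.

A crossing-angle bound, as used in [1], makes (5) explicit. Fix $0<\alpha\le\pi/2$. Suppose that whenever $\mathcal C_{ij}(t)\ne\varnothing$, every tangent of $\bar q_i$ and every tangent of $\bar q_j$ over $[t-3H,t+3H]$ make an angle in $[\alpha,\pi-\alpha]$. By Lemma S4, (5) then follows from $|\mathcal N_i(t)|\le M$ and

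$$
H\ge\frac{144M(d+9\eta+6\varepsilon v_+\tau)}{\varepsilon v_-\sin\alpha}+400M\tau,
\qquad
15\nu+6\kappa H\le\frac{\varepsilon v_-\sin\alpha}{144M}. \tag{6}
$$

**Theorem 1 (Decentralized deconfliction with uniformly bounded schedule offset).** *Suppose the traffic is admissible and all agents run GPD in the same mode. Put*

$$
\delta=\frac{4\nu\tau}{\varepsilon v_-},\qquad P=3\exp\!\left(-\frac{H}{2560M\tau}\right).
$$

1. ***Decentralized and scalable operation.*** *Each agent uses its own state, private randomness, and local measurements from the preceding $5\tau$ time units. Computation is linear in the number of sensed agents. No messages, identifiers, priorities, compass, or synchronized clock are used.*

2. ***Continuous safety.***

   *(a) In the direct mode, two agents never collide if their ticks are always more than $\delta$ apart. In particular, if $\nu=0$ and the timer phases are independent and uniform, then with probability one no collision ever occurs.*

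   *(b) In the cued mode, for arbitrary timer phases, the probability that a given agent collides during a given interval of length $H$ is at most $4(M+1)P$.*

3. ***Negotiation in fixed time.*** *In the direct mode, every agent accepts a plan that passes the safety test in every frame, however its conflicts change. In the cued mode, it does so in any given frame with probability at least $1-P$. Frames last $H/2$.*

4. ***Uniform progress.*** *In both modes, the reference speed always lies in $[(1-2\varepsilon)v_i,(1+2\varepsilon)v_i]$, and*
$$
|s_i(t)-t|\le\varepsilon H\qquad\text{for all }i\text{ and }t.
$$
*Each agent therefore clears every part of its path at most $\varepsilon H$ later than its nominal motion does.*

5. ***Release to nominal speed.*** *If $t_0\ge a_i$ and $\mathcal C_{ij}(t)=\varnothing$ for all $j$ and all $t\in[t_0,t_1]$, then $\dot s_i=1$ on $[t_0+H,t_1]$.*

The proof is in Supplementary Sec. S5.

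**Roadmap of the guarantees.** *Prediction:* a neighbor whose measured speed is steady reveals its planned motion to within the buffer (Lemma S2). *Negotiation:* each neighbor rules out only a few ticks of a frame (Lemma S3 and Proposition S1). *Safety:* the member of a pair that decided last has checked the pair's motion until the next decision (Proposition S2). *Progress:* pulses have bounded duration and start toward zero offset (Lemma S1).

### Congestion bounds from path geometry

On straight paths, sufficient nominal spacing makes the congestion bound automatic.

**Corollary 1 (Persistent streams and separated starts).** *Let all paths be straight, and let (6) hold with $\kappa=0$ and $M=K$. The traffic is admissible in each of the following cases.*

1. *The nominal velocity vectors take at most $K$ values. Agents with equal nominal velocities have linearly extended nominal positions more than $6R$ apart. Any other two paths make an angle in $[\alpha,\pi-\alpha]$ or lie on parallel lines more than $D$ apart. Entries satisfy (A2).*

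2. *All agents enter together, pairwise more than $6R$ apart. Any two paths make an angle in $[\alpha,\pi-\alpha]$ or lie on parallel lines more than $D$ apart. Each agent obtains its nominal speed by rounding its preferred speed in $[v_-,v_+]$ down to a value $v_-(1+\varepsilon)^k$ with $k$ an integer, and*
$$
K=\left\lfloor\frac{2\pi}{\alpha}\left(1+\log_{1+\varepsilon}\frac{v_+}{v_-}\right)\right\rfloor .
$$

Neither case restricts the number of lanes or agents.

### Lower bounds on delay and risk

**Theorem 2 (Sharpness at two crossings).**

1. ***Offset and lead time.*** *Let $\eta=\nu=\kappa=0$. Suppose $N\ge2$ agents of nominal speed $v$ enter together with headings $k\pi/(2N)$, $k=1,\dots,N$, and are all due at the origin a time $L$ later. Every collision-free motion with rates in $[1-2\varepsilon,1+2\varepsilon]$ has an offset of magnitude at least $(N-1)d/(3v)$ and requires $L\ge(N-1)d/(12\varepsilon v)$.*

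   *If $\varepsilon(1+\ln N)\le1$ and $\varepsilon v\tau\le d$, the direct mode attains both bounds up to an absolute constant factor and is safe with probability one.*

2. ***Risk under measurement error.*** *Let $\eta,\nu>0$. Three agents of nominal speed $v$ enter together, out of sensing range, and approach the origin symmetrically on straight paths $120^\circ$ apart. They run identical causal controllers with egocentric measurements, private randomness, and well-posed closed loops. Each keeps its nominal speed until first detection, at time $t_0$. Afterward its speed stays in $[0,3v/2]$ and its acceleration has magnitude at most $A$. Put*
$$
h=\min\left\{\frac{\nu}{4A},\frac{\eta}{3v},\frac{d}{6v}\right\}.
$$
*There is a choice of measurement errors such that, for every $T>0$, with probability at least $81^{-T/h}$ either a collision occurs or no agent reaches the origin by time $t_0+T$. For deterministic controllers this alternative is certain, even with exact measurements. If speeds stay at least $v/2$, the collision probability is at least $e^{-9R/(vh)}$.*

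   *Conversely, suppose $\nu$ satisfies the second inequality of (6) with $M=2$, $\alpha=\pi/3$, and $\kappa=0$. As $H$ and $R$ grow, and for sufficiently early entry, the cued mode has collision probability at most $Ce^{-cR}$, with $C,c>0$ independent of $R$.*

The proof is in Supplementary Sec. S7.

## Discussion

Theorem 1 derives the continued availability of safe decisions from an inequality that can be checked before deployment. Theorem 2 explains why the uniform symmetry-breaking hypothesis of [1] cannot simply be deleted. Identical deterministic controllers fail at a symmetric crossing, and under measurement error randomized ones still fail with positive probability. Part 2(a) of Theorem 1 gives a deterministic guarantee when a quantitative asymmetry is available. Part 2(b) covers the case in which none is.

### Related work

**Reactive avoidance and asynchronous planning.** Our safety test is a finite-horizon velocity-obstacle test [2, 3]. Contested sets are pieces of the coordination diagram [4]. The principle that the last agent to update certifies a pair is standard in asynchronous planning, including MADER [5] and R3R [6], where agents transmit their trajectories. Our contribution is the counting argument for switching times, which keeps a safe update available using observed motion and a small speed authority.

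**Coordination on fixed paths.** Deadlock freedom can be obtained from assigned priorities [7] or resource-sharing protocols [8]. Recent approaches use a centralized barrier-function controller [9] or a ledger of lane commitments [10]. Another optimizes passage times jointly [11]. The observation that cyclic precedence among agents can be feasible is developed in [12]. The closest result under our information constraints is [1].

**Persistent traffic flows.** Mao, Feron, and Bilimoria proved bounded deviations for two intersecting aircraft flows under sequential conflict resolution [13], and [14] treats flows of positive width. These are the closest precedents for our offset bound. Rhythmic control achieves passage without stopping through a shared timing pattern [15]. Corollary 1 covers any fixed number of stream directions using speed changes alone and no shared pattern.

**Symmetry breaking.** The gate adapts carrier sensing [16]. The cued mode adapts random access [17] and beeping protocols [18]. Theorem 2(2) quantifies the classical symmetry argument for anonymous processes [19] by a standard covering count for Lipschitz functions. It is related to Lamport's Buridan principle [20].

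### Importance and future directions

A planner that supplies admissible nominal motions receives an arrival-time guarantee that does not deteriorate with route length or fleet size. Two questions remain open: the smallest sufficient sensing radius as a function of $M$, and the extension to closely spaced platoons.

### Limitations

Our theorems concern GPD and do not establish these properties for the NDD equations. The hypotheses of [1] refer to the controlled motion and ours to the nominal motion, so we do not claim that every episode certified in [1] is admissible here. We also do not assert the persistent acyclic traversal order of [1], because progress follows without it.

All agents must cooperate. Condition (6) permits only gentle curvature and small velocity errors, and its constants are conservative. The results are analytical, and we report no experiments.

## Materials and Methods

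### Plans and speed profiles

Agent $i$ has a phase $\varphi_i\in[0,\Delta)$ and ticks at $a_i+\varphi_i+k\Delta$, $k\ge1$. The last tick of each frame is its *deadline*.

The agent holds a *plan*, an affine function $\ell$ with slope $r\in\{1-\varepsilon,1,1+\varepsilon\}$. Initially $\ell(t)=t$. Its progress equals its plan except during the following two maneuvers.

**Ramp.** At tick $u$, the *candidate* of slope $r'$ is

$$
\ell^{u,r'}(x)=\ell(u+\tau/2)+r'(x-u-\tau/2). \tag{7}
$$

If the agent adopts it with $r'\ne r$, the rate $\dot s_i$ changes linearly from $r$ to $r'$ over $[u,u+\tau]$. Afterward $s_i=\ell^{u,r'}$. The new plan is *in force* from time $u$.

**Cue.** A cue for tick $u$ occupies $[u-4\tau,u]$. The difference $\dot s_i-r$ passes linearly through $0,\varepsilon,0,-\varepsilon,0$ at intervals of $\tau$. The agent ends on its plan.

### Gate and decision rule

At tick $u$, the *watched* agents are those sensed throughout $[u-5\tau,u]$. The tick is *quiet* if $\|\hat v_j\|$ has oscillation at most $2\nu$ on this interval for every watched $j$. A slope $r'$ is *free* if, for every watched $j$,

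$$
\bigl\|\hat p_j+(x-u)\bigl(\hat v_j-r'\bar q_i'(s_i(u))\bigr)\bigr\|\ge d+2b
\qquad\text{for all }x\in[u,u+H]. \tag{8}
$$

The measurements in (8) are taken at time $u$.

The *alternative slope* $r^*$ is $1$ if $r\ne1$. If $r=1$, it is $1-\varepsilon$ when $\ell(u)\ge u$ and $1+\varepsilon$ otherwise. Thus $|r^*-r|=\varepsilon$, and $r^*$ does not change until the plan does.

Until it has decided in the current frame, the agent applies the following steps at each tick. Accepting or defaulting is a decision.

1. If the tick is quiet and $r=1$, test slope $1$. If it is free, **accept** the current plan. Otherwise become *excited* for the rest of the frame.
2. If still undecided, **accept** $\ell^{u,r^*}$ provided that the tick is quiet, $r^*$ is free, and the agent is *enabled*.
3. If still undecided at the deadline, **default** to $\ell^{u,1}$.

An agent that carries a slope $r\ne1$ into a frame counts as excited for all ticks of that frame.

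In the direct mode the agent is always enabled. In the cued mode it draws, at time $u-4\tau$, an independent coin for tick $u$ with success probability $1/(16M)$. It gives a cue if the coin succeeds and it is excited and undecided for the frame containing $u$. It is enabled at $u$ exactly when it has given this cue.

## Supplementary Text

### S1. Practical guide to choosing parameters

Choose $\varepsilon$ from the available speed range. Choose $\tau$ so that every platform can produce the acceleration $\varepsilon v_+/\tau$. A platform with speed lag $\tau_v\dot v=v^{\rm cmd}-v$ follows the reference speed exactly under $v^{\rm cmd}=v_i(\dot s_i+\tau_v\ddot s_i)$, provided this command is available.

Given $M$ and $\alpha$, take a multiple $H$ of $20\tau$ satisfying (6), and compute $b$, $D$, and $R$ from (2). Then check the neighborhood bound and (A2) on the nominal traffic.

### S2. Assumptions and outline

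Sections S3 to S5 assume admissible traffic. Inequality (5) gives $n\ge10M$. Only finitely many ticks occur by any given time, and the measurements at a tick do not depend on decisions made at that instant. The closed loop is therefore defined by induction over ticks.

Section S3 bounds offsets and prediction errors. Section S4 shows that agents can accept plans. Section S5 proves safety and Theorem 1. Sections S6 and S7 prove Corollary 1 and Theorem 2.

### S3. Bounded offsets and accurate prediction

An agent's *visible plan* is its plan in force, except during a ramp $[u,u+\tau)$, when it is the preceding plan.

**Lemma S1 (Pulses keep the schedule offset bounded).** *In either mode:*

1. *The first decision occurs by $a_i+H$, and consecutive decisions are at most $H-\Delta$ apart.*
2. *The bounds in (1) hold, and $|s_i(t)-t|\le\varepsilon(H-\tau)$.*
3. *Let $\ell$ be the plan in force at time $u$, the visible plan at $u$, or a candidate considered at $u$. Then $|\ell(u)-s_i(u)|\le\varepsilon\tau$, and $|\ell(x)-x|\le2\varepsilon H$ for $x\in[u,u+H]$.*

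*Proof.* There is one decision per frame, so consecutive decisions are at most $(2n-1)\Delta=H-\Delta$ apart. The first occurs by $a_i+(n+1)\Delta$. This proves part 1. The bounds in (1) follow from the two maneuver profiles.

Every pulse ends at the next decision. Ignoring cues, a pulse and its two ramps move the offset monotonically by $\varepsilon$ times the interval between the two decisions. This change is at most $\varepsilon(H-\Delta)$. It is downward from a nonnegative offset and upward from a negative one. By induction, the offset without cues has magnitude at most $\varepsilon(H-\Delta)$. A cue adds a temporary displacement of at most $\varepsilon\tau$. This proves part 2.

During a ramp, $s_i$ is within $\varepsilon\tau/2$ of both the old and the new plan. During a cue it is within $\varepsilon\tau$ of the plan. A candidate at $u$ is within $\varepsilon\tau/2$ of $s_i(u)$ by (7). Hence $|\ell(u)-u|\le\varepsilon H$. The slope of $\ell$ differs from $1$ by at most $\varepsilon$, which gives part 3. ∎

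The plan values in part 3 lie in $[a_i,s_i(u)+2H]$, and hence in $J_i$.

Let $u_1$ be the first tick of a frame of agent $i$. Every agent $j$ watched at a tick $u$ of that frame belongs to $\mathcal N_i(u_1)$. Indeed, Lemma S1 gives $(s_i(u),s_j(u))\in\mathcal S_{ij}(u_1)$, and the two reference positions are within $R+2\eta$.

**Lemma S2 (Quiet neighbors are predictable).** *Let $u$ be a quiet tick of agent $i$ in the frame starting at $u_1$. Let $\ell$ be a candidate of slope $r'$ considered at $u$. Let $j$ be watched, with visible plan $\ell_j$ at $u$.*

1. *If (8) holds for $j$, then $\|\bar q_j(\ell_j(x))-\bar q_i(\ell(x))\|\ge d+b$ for all $x\in[u,u+H]$.*
2. *If (8) fails for $j$, then $(\ell(x),\ell_j(x))\in\mathcal C_{ij}(u_1)$ for some $x$.*

*Proof.* Quietness implies that the reference speed $v_j\dot s_j$ has oscillation at most $4\nu$ on $[u-5\tau,u]$. Let $r_j$ be the slope of $\ell_j$. At some time in this interval $\dot s_j=r_j$: at the start of the maneuver in progress if there is one, and at $u$ otherwise. Therefore

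$$
\|\hat v_j-r_j\bar q_j'(s_j(u))\|\le5\nu .
$$

For $x\in[u,u+H]$, Lemma S1(3), Taylor's formula, and $r_j^2/2<1$ give

$$
\bigl\|\bar q_j(\ell_j(x))-y_j(u)-r_j(x-u)\bar q_j'(s_j(u))\bigr\|\le\varepsilon v_+\tau+\kappa H^2 .
$$

The same estimate holds for $i$ and $\ell$. Also $\|\hat p_j-(y_j(u)-y_i(u))\|\le3\eta$. Adding these errors shows that the vector in (8) is within $b$ of $\bar q_j(\ell_j(x))-\bar q_i(\ell(x))$. Part 1 follows.

If (8) fails at $x$, the planned distance at $x$ is less than $d+3b=D$. Since $x\in[u_1,u_1+3H/2]$, Lemma S1(3) gives $|\ell(x)-u_1|\le2H$ and $|\ell(x)-\ell_j(x)|\le4\varepsilon H$. This proves part 2. ∎

### S4. Every frame offers many safe switching times

Fix a frame $u_1<\dots<u_n$ of agent $i$. Let $\ell$ be the plan it carries into the frame, with slope $r$ and alternative slope $r^*$. Write $\ell^u$ for the candidate (7) of slope $r^*$ computed from $\ell$.

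Call tick $u$ *blocked* if, for some agent $j$ and some real $x$,

$$
(\ell^u(x),\ell_j(x))\in\mathcal C_{ij}(u_1),
$$

where $\ell_j$ is the plan of $j$ in force at time $u-6\tau$. In this definition an agent holds its initial plan before entry and its final plan after departure.

Associate with $u$ the interval $B_u=(u-6\tau,u+4\tau]$. These intervals are disjoint, and their union $B$ is a half-open interval of length $n\Delta$.

**Lemma S3 (Few ticks are blocked).**

1. *At most $n/2-2M$ ticks of the frame are blocked.*
2. *Suppose $u$ is not blocked and agent $i$ is undecided on reaching it. Suppose also that no member of $\mathcal N_i(u_1)$ changes its plan at, or gives a cue for, a tick in $B_u$. Then $u$ is quiet and $r^*$ is free.*

*Proof.* Fix $j$ and one of its plans $\ell_j$, with slope $r_j$. Put $\lambda=r^*/r_j$, so that $|\lambda-1|\le2\varepsilon/(1-\varepsilon)\le3\varepsilon$. By (7),

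$$
\ell^u(x)-\lambda\ell_j(x)=(r-r^*)u+c,
$$

where $c$ depends on neither $u$ nor $x$. On $\mathcal C_{ij}(u_1)$, the function

$$
s-\lambda s'=(s-s')+(1-\lambda)s'
$$

has oscillation at most $w_{ij}(u_1)$. Since $|r-r^*|=\varepsilon$, the ticks blocked by this plan lie in an interval of length $w_{ij}(u_1)/\varepsilon$. There are at most $w_{ij}(u_1)/(\varepsilon\Delta)+1$ of them.

The interval $B$ contains at most $n$ ticks of $j$, and these lie in at most two of its frames. Thus $j$ decides at most twice in $B$, and it holds at most three plans at the times $u_k-6\tau$. Only members of $\mathcal N_i(u_1)$ have nonempty contested sets. The number of blocked ticks is therefore at most

$$
\frac{3}{\varepsilon\Delta}\sum_jw_{ij}(u_1)+3M\le\frac n2-2M,
$$

where the inequality is (5) divided by $4\Delta$.

For part 2, a ramp begun by $u-6\tau$ ends by $u-5\tau$. A cue for a tick after $u+4\tau$ begins after $u$. Throughout $[u-5\tau,u]$, each watched agent therefore follows exactly the plan it held at $u-6\tau$. Its measured speed has oscillation at most $2\nu$, so $u$ is quiet. If $r^*$ were not free, Lemma S2(2) would make $u$ blocked. ∎

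**Proposition S1 (Acceptance within one frame).** *No agent defaults in the direct mode. In the cued mode, the probability of default in a given frame is at most $P$.*

*Proof.* In the direct mode, at most $2M$ of the intervals $B_u$ contain a decision by a member of $\mathcal N_i(u_1)$. By Lemma S3(1), at least $n/2$ ticks are unblocked and have no such decision in their interval. By Lemma S3(2), an undecided agent accepts a plan at the first of these ticks.

In the cued mode, call $u$ *clear* if it is unblocked and no member of $\mathcal N_i(u_1)$ has, in $B_u$, a deadline or a tick with a successful coin. In this mode a cue requires a successful coin, and a change of plan requires a cue or a deadline. Hence Lemma S3(2) applies at every clear tick that agent $i$ reaches undecided.

Let $X$ count the successful coins of members of $\mathcal N_i(u_1)$ for ticks in $B$. Each member has at most one deadline in $B$, so at least $n/2-X$ ticks are clear. The variable $X$ is a sum of at most $Mn$ independent indicators of mean $1/(16M)$. Therefore

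$$
\Pr(X\ge n/4)\le e^{-n/4}\,\mathbb E e^X\le\exp\!\left(-\frac n4+\frac{(e-1)n}{16}\right)\le e^{-n/8}.
$$

Suppose agent $i$ reaches a clear tick undecided and its own coin for that tick succeeds. If it was already excited, it has given a cue and accepts a plan. Otherwise, step 1 either accepts a plan or excites it. Two successful coins at clear ticks therefore exclude a default.

Condition on the coins of all other agents and on any private randomness of the adversary. Whether $u$ is clear depends only on these data and on the motion up to time $u-6\tau$. It is thus determined by the coins of $i$ for earlier ticks. Consequently, the coins of $i$ at successive clear ticks are independent trials with success probability $1/(16M)$. Append further independent trials if necessary, and let $Y$ count the successes among the first $\lceil n/4\rceil$. Then

$$
\Pr(Y\le1)\le2\,\mathbb E\,2^{-Y}\le2\left(1-\frac1{32M}\right)^{n/4}\le2e^{-n/(128M)}.
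$$

A default requires $X\ge n/4$ or $Y\le1$. Its probability is at most $3e^{-n/(128M)}$, which equals $P$ because $H=20n\tau$. ∎

### S5. Safety under changing conflicts

**Proposition S2 (The latest decision protects a pair).** *Suppose agents $i$ and $j$ are in collision at time $t$. In the direct mode, some tick of $i$ is within $\delta$ of a tick of $j$. In the cued mode, one of them defaulted in $(t-H,t]$.*

*Proof.* Suppose the conclusion fails. The reference positions at time $t$ are within $d+2\eta\le D$, so Lemma S1 gives $(s_i(t),s_j(t))\in\mathcal C_{ij}(t)$. By (A2) and the offset bound,

$$
t>\max\{a_i,a_j\}+7H/4 .
$$

Let $u\le t$ be the latest time at which either agent decided, and name the agents so that $i$ decided at $u$. Lemma S1 shows that $u$ exists and that $t-u\le H-\Delta$. In particular, $u-5\tau>t-H$, and both agents are present throughout $[u-5\tau,t]$.

Reference speeds are at most $3v_+/2$. The true separation on $[u-5\tau,u]$ is therefore at most $d+4\eta+3v_+H\le R$, so $i$ watches $j$ at $u$.

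The decision at $u$ is an acceptance. This follows from Proposition S1 in the direct mode and from our supposition in the cued mode. Thus $u$ is quiet, and the reference speed of $j$ has oscillation at most $4\nu$ on $[u-5\tau,u]$.

We claim that $j$ did not change its plan at any $u'\in(u-\tau,u]$.

- In the direct mode, such a tick would satisfy $u-u'>\delta$. By time $u$, the ramp would have changed the speed of $j$ by $\varepsilon v_j(u-u')/\tau>4\nu$.
- In the cued mode, the change would not be a default. It would follow a cue contained in $[u-5\tau,u]$, with speed oscillation $2\varepsilon v_j>4\nu$.

Both cases contradict the oscillation bound. The visible plan of $j$ at $u$ is therefore its plan in force, and neither agent decides in $(u,t]$.

By Lemma S2(1), the planned positions at time $t$ are at least $d+b$ apart. Each true position is within $\eta+\varepsilon v_+\tau$ of the planned one. Since $b\ge2\eta+2\varepsilon v_+\tau$, the true separation is at least $d$, a contradiction. ∎

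#### Proof of Theorem 1

For conclusion 1, the quietness test needs a running maximum and minimum for each sensed agent. Test (8) minimizes one quadratic on an interval for each watched agent. Neither depends on the coordinate system.

For conclusion 2(a), apply Proposition S2. If $\nu=0$, then $\delta=0$. With independent uniform phases, a given pair shares a tick with probability zero, and there are only countably many pairs.

For conclusion 2(b), fix $i$ and an interval $[t_0,t_0+H]$. By the offset bound, any agent that collides with $i$ in this interval belongs to $\mathcal N_i(t_0)$. By Proposition S2, such a collision requires a default in $(t_0-H,t_0+H]$ by one of at most $M+1$ specified agents. Each has at most four deadlines there. Proposition S1 and a union bound give $4(M+1)P$.

Conclusion 3 is Proposition S1, and conclusion 4 follows from Lemma S1.

For conclusion 5, consider a frame whose first tick lies in $[t_0,t_1]$. By Lemma S2(2), slope $1$ is free at each quiet tick at which it is tested. A resting agent therefore neither gives a cue nor starts a pulse in this frame, and a pulsing agent returns to rest. The first frame starting at or after $t_0$ starts by $t_0+H/2$, and any ramp it produces ends by $t_0+H$. From then until $t_1$, we have $\dot s_i=1$. ∎

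### S6. Admissibility from path geometry

**Lemma S4 (Crossing angles bound conflict widths).** *Under the tangent condition preceding (6),*

$$
w_{ij}(t)\le\frac{6D}{v_-\sin\alpha}.
$$

*If also $|\mathcal N_i(t)|\le M$, then (6) implies (5).*

*Proof.* Take two points $(s_1,s_1')$ and $(s_2,s_2')$ of $\mathcal C_{ij}(t)$. By Rolle's theorem, some unit tangent $\mathbf e$ of path $j$ between $s_1'$ and $s_2'$ is parallel to the chord $\bar q_j(s_2')-\bar q_j(s_1')$. If the chord vanishes, take any tangent there. Writing $\times$ for the planar cross product, we obtain

$$
\bigl|\mathbf e\times(\bar q_i(s_2)-\bar q_i(s_1))\bigr|\le2D .
$$

Between $s_1$ and $s_2$, the continuous function $\mathbf e\times\bar q_i'$ has magnitude at least $v_-\sin\alpha$, so it has constant sign. Hence $|s_2-s_1|\le2D/(v_-\sin\alpha)$. The same bound holds for $|s_2'-s_1'|$. Thus

$$
w_{ij}(t)\le\frac{2(2+3\varepsilon)D}{v_-\sin\alpha}\le\frac{6D}{v_-\sin\alpha}.
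$$

The left side of (5) is now at most

$$
\frac{72M}{\varepsilon v_-\sin\alpha}\Bigl(d+9\eta+6\varepsilon v_+\tau+(15\nu+6\kappa H)H\Bigr)+200M\tau .
$$

The second inequality of (6) bounds the terms containing $\nu$ and $\kappa$ by $H/2$. The first bounds the remaining terms by $H/2$. ∎

#### Proof of Corollary 1

In case 1, extend all nominal motions linearly. If $j\in\mathcal N_i(t)$, then (3) gives

$$
\|\bar q_j(t)-\bar q_i(t)\|\le R+2\eta+5v_+H\le3R .
$$

Thus $\mathcal N_i(t)$ contains at most one agent of each velocity and none with the velocity of $i$. Pairs on parallel lines more than $D$ apart have empty contested sets. Lemma S4 applies to the remaining pairs and gives (A1). Condition (A2) is assumed.

In case 2, there are at most $2\pi/\alpha$ headings and at most $1+\log_{1+\varepsilon}(v_+/v_-)$ nominal speeds. Hence there are at most $K$ nominal velocities, and agents of equal velocity keep their initial nominal separation.

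Let $a$ be the common entry time. A contested pair with one coordinate at most $a+2H$ has the other at most $a+3H$. The two agents would then have started within $D+5v_+H<6R$ of each other. This proves (A2), and case 1 applies. ∎

### S7. Proof of Theorem 2

**Offset and lead time: lower bounds.** Let the agents enter at time $0$, and let agent $k$ pass the origin at time $t_k$. Speeds are at most $3v/2$, so safety requires $|t_k-t_l|\ge2d/(3v)$ for $k\ne l$. Some agent therefore satisfies

$$
|t_k-L|\ge\frac{(N-1)d}{3v}.
$$

The left side is the magnitude of its offset at time $t_k$. The rate limits give $|t_k-L|\le2\varepsilon t_k$ and $L\ge t_k/2$. Hence $L\ge(N-1)d/(12\varepsilon v)$.

**Offset and lead time: attainment.** Here $D=d+6\varepsilon v\tau\le7d$. For agents $i$ and $j$, put $\theta=|i-j|\pi/(2N)$, $\sigma=s-L$, and $\sigma'=s'-L$. Then

$$
\|\bar q_i(s)-\bar q_j(s')\|^2=v^2\left[(\sigma-\sigma')^2\cos^2\frac\theta2+(\sigma+\sigma')^2\sin^2\frac\theta2\right].
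$$

On the contested set this gives $|s-s'|\le\sqrt2D/v$. Each of the two points is within $D$ of the other path, so also

$$
|\sigma|,\ |\sigma'|\le\frac{D}{v\sin\theta}\le\frac{DN}{v|i-j|}.
$$

Consequently,

$$
\sum_jw_{ij}(t)\le\frac{3D}{v}\sum_{j\ne i}\left(1+\frac{2\varepsilon N}{|i-j|}\right)
\le\frac{3ND}{v}\bigl(1+4\varepsilon(1+\ln N)\bigr)\le\frac{105Nd}{v}.
$$

Take $M=N$, and let $H$ be the least multiple of $20\tau$ that is at least $1460Nd/(\varepsilon v)$. Since $\tau\le d/(\varepsilon v)$, condition (A1) holds and $H\le1470Nd/(\varepsilon v)$. Condition (A2) holds whenever $L>2H+DN/v$. Theorem 1 now gives safety with probability one and offsets of magnitude at most $1470Nd/v$.

**Risk under measurement error: lower bound.** Let tracking be exact. For each agent, define its *mirror run* by feeding its controller the measurements it would receive if the other two agents were its own images under rotation by $\pm120^\circ$. Once this run reaches the origin, continue it at constant speed. The three mirror runs, viewed as functions giving distance traveled, are independent and identically distributed.

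Put $\eta'=\min\{\eta,d/2\}$. Partition distances into cells of length $\eta'/2$ and speeds into cells of length $\nu/2$. Record both cells at the times $t_0+kh$, for $0\le k\le m=\lfloor T/h\rfloor$. The initial cells are the same for all runs.

In one step, the distance increases by at most $3vh/2\le\eta'/2$, and the speed changes by at most $Ah\le\nu/4$. Each coordinate therefore has at most three possible next cells, and there are at most $9^m$ records. If their probabilities are $\pi_1,\pi_2,\dots$, convexity shows that all three records agree with probability

$$
\sum_k\pi_k^3\ge9^{-2m}\ge81^{-T/h}.
$$

On this event, any two runs differ by at most $\eta'$ in distance and $\nu$ in speed throughout $[t_0,t_0+T]$.

Let the adversary report the mirrored measurements whenever they respect the error bounds, and exact measurements otherwise. From $t_0$ until the first arrival at the origin, all agents are within $R/\sqrt3$ of it and sense one another. When the records agree, the actual motions therefore coincide with the mirror runs up to that arrival or to time $t_0+T$, whichever comes first. If the arrival occurs by $t_0+T$, the other two agents are then within $\eta'<d$ of the origin, which is a collision. This proves the stated alternative.

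For a deterministic controller, the mirror runs coincide and the mirrored measurements are exact, so the alternative is certain.

If speeds are at least $v/2$, an arrival occurs by time $t_0+2R/v$. The collision probability is then at least $81^{-2R/(vh)}\ge e^{-9R/(vh)}$.

**Risk under measurement error: attainment.** Take $M=2$ and $\alpha=\pi/3$. Under the stated bound on $\nu$, condition (6) holds for every sufficiently large multiple $H$ of $20\tau$. Sufficiently early entry gives (A2).

A collision can occur only within $D/(v\sin\alpha)+\varepsilon H$ of the nominal crossing time. By (6), this quantity is at most $H/2$. Applying Theorem 1(2b) to each of the three agents bounds the total collision probability by

$$
108\exp\!\left(-\frac{H}{5120\tau}\right).
$$

By (2) with $\kappa=0$, the radius $R$ is an increasing affine function of $H$. The bound therefore has the form $Ce^{-cR}$. ∎
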